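\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\relo}{\textit{ReLo}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Hp}{\mathsf{H}^{+}}
\newcommand{\ax}[1]{\textup{\textbf{(#1)}}}
\newcommand{\step}{\rightsquigarrow}

\title{\relo\ with the Recursion Axiom: a Short Proof of Completeness for Relational Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reo describes how software components are coordinated, and \relo\ is a dynamic logic whose programs are Reo circuits. Grilo and Lopes argue, through eleven lemmas and two canonical models, that every consistent \relo\ formula holds in a finite proper canonical model. This work gives a proof with two short lemmas and one model, without the Fischer--Ladner closure or a Lindenbaum construction. Apart from notational repairs, the statement needs two corrections. The axiom (Rec), which the original proof invokes but does not list, must be included. The canonical relations also cannot be required to be generated by a data markup. Counterexamples show that the theorem fails without either correction. The extra axiom is not needed for formulae whose iterated circuits reach a stationary data flow.
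\end{abstract}

\section{Introduction}

When a system is assembled from existing components, its correctness depends on the protocol that connects them. The coordination language Reo~\cite{Arbab} presents such a protocol as a circuit of channels. The logic \relo\ turns circuits into modalities: $[t,\pi]\varphi$ says that $\varphi$ holds after the circuit $\pi$ fires on the data flow $t$, and $[t,\pi^\star]\varphi$ is its iterated form. The main theorem of Grilo and Lopes~\cite[Theorem~1]{GL} is the completeness of an axiomatization of this logic with respect to proper canonical models. These are finite models whose states are atoms and in which iteration is reflexive transitive closure.

This work gives a short, self-contained proof of that theorem in corrected form. It rests on one observation. The usual description of when an atom proves $[t,\pi]\varphi$ requires only that the atoms decide $\varphi$, and not that they decide $[t,\pi]\varphi$. In this generality, one lemma handles the one-step modality and both directions of the case of iteration, and the subformulae of the given formula suffice to build the model.

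The theorem cannot be proved exactly as it is stated in~\cite{GL}. Once misprints are repaired, two problems remain.
\begin{enumerate}[noitemsep]
\item The proof of~\cite[Lemma~11]{GL} appeals to an ``axiom Rec'' that is missing from the axiomatic system. We include the principle used there. It is derivable for circuits that reach a stationary flow, but without it completeness fails for a ring of two channels.
\item In~\cite[Definition~15]{GL}, a data markup that generates the canonical relations is postulated. Such a markup need not exist, and completeness is false for frames generated by markups. We keep the canonical relations and drop the postulate.
\end{enumerate}
With these corrections the result covers all formulae, circuits and data flows.

Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:background} recalls what is needed about Reo. Section~\ref{sec:relo} presents the logic, the completeness proof and the counterexamples, on which the proof does not depend. Section~\ref{sec:conclusions} concludes.

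\section{Related Work}\label{sec:related}

The proof in~\cite{GL} is the only completeness proof for this axiomatization that we know of. It follows the textbook treatment of Propositional Dynamic Logic (PDL)~\cite[Section~4.8]{BRV}. It builds a canonical model and a proper canonical model over the Fischer--Ladner closure, proves an existence lemma and a truth lemma for each, and compares their relations.

The closest earlier work is the elementary proof for PDL by Kozen and Parikh~\cite{KP}. We take from it the canonical relation and the use of a disjunction of atoms as an invariant. Their proof covers all regular programs, so part of its length is irrelevant to \relo. Even when restricted to the present language, however, it closes the set of formulae under unfolding, shows that consistency of $A\land\langle a^\star\rangle B$ yields a path from $A$ to $B$, and proves an existence lemma for $\langle a^\star\rangle$ before reaching the truth lemma. Here the enlarged closure and the comparison with paths are not needed. The case of iteration is read off from the one-step lemma.

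The invariant we use, the disjunction of the states at which the iterated formula is true, is the one used for common knowledge by Halpern and Moses~\cite{HM}. Their proof also adds unfoldings, and it obtains successors by extending consistent sets. Kikot, Shapirovsky and Zolin~\cite{KSZ} prove a general transfer theorem by filtration. The proof of their Lemma~3.7 uses a semantic counterpart of one half of our Lemma~\ref{lem:step}, while their Theorem~3.8 adds a boxed formula for each subformula. Constructive proofs, such as the one formalized by Bard~\cite{Bard}, prune a set of candidate states and build refutations of those removed. The form of our truth lemma goes back to Kalm\'ar's proof for propositional logic~\cite{Kalmar}.

The ingredients are thus classical. The contribution of this work is their shorter arrangement, together with the determination of what the statement for \relo\ has to be.

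\section{Background}\label{sec:background}

A \emph{program} $\pi$ is a finite Reo circuit, obtained by joining channels at their ports with the operator $\odot$. A \emph{data item} is $Xd$ or $XdY$, meaning that the value $d\in\{0,1\}$ is at the port $X$ or in the buffer between $X$ and $Y$. A \emph{data flow} is a finite list of items, and $\epsilon$ is the empty one. We write $t\prec u$ if every item of $t$ occurs in $u$.

The result of firing $\pi$ once on $t$ is $f(t,\pi)$, called $f_{ReLo}(t,\pi)$ in~\cite[Definition~7]{GL}. A nondeterministic circuit may have several outcomes. For a fixed $\pi$, only finitely many outcomes occur as $t$ varies, they mention only ports of $\pi$, and $f(\epsilon,\pi)=\epsilon$. The completeness proof does not depend on how $f$ is defined.

\begin{example}\label{ex:ring}
The Sync channel $X\to Y$ moves a value from $X$ to $Y$. Starting from $X1$, it produces $Y1,\epsilon,\epsilon,\dots$ The ring $\rho=(X\to Y)\odot(Y\to X)$ oscillates: $f(X1,\rho)=Y1$ and $f(Y1,\rho)=X1$.
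\end{example}

\section{\relo\ in Brief}\label{sec:relo}

An \emph{action} is a pair $a=(t,\pi)$, and $a^\star$ stands for $(t,\pi^\star)$. The action is \emph{halting} if $f(t,\pi)=\epsilon$. We write $(t,\pi)\step(u,\pi)$ if $u$ is an outcome of $f(t,\pi)$, and $\step^\star$ for zero or more such steps.

\begin{definition}[Formulae]
With $p$ ranging over propositions and $a$ over actions,
\[
\varphi ::= p\mid\top\mid\neg\varphi\mid\varphi\land\varphi\mid[a]\varphi\mid[a^\star]\varphi .
\]
For $m$ of the form $a$ or $a^\star$, the formula $\langle m\rangle\varphi$ abbreviates $\neg[m]\neg\varphi$.\footnote{Diamonds are primitive in~\cite{GL}. That choice is equivalent, provided that the duality axiom is read as $\langle m\rangle\varphi\leftrightarrow\neg[m]\neg\varphi$. See~\cite[Section~1]{Wen} for why this form is needed.}
\end{definition}

\begin{definition}[Relational models]
A \emph{relational model} consists of a non-empty set $S$ of states, a valuation $V$, and a relation $R_a\subseteq S\times S$ for each action $a$, which is the identity when $a$ is halting. Satisfaction $\Vdash$ is classical on the connectives, and
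\begin{itemize}[noitemsep]
\item $s\Vdash p$ iff $V(s,p)=\mathit{true}$;
\item $s\Vdash[a]\varphi$ iff $v\Vdash\varphi$ whenever $sR_av$;
\item $s\Vdash[a^\star]\varphi$ iff $v\Vdash\varphi$ whenever $sR_a^\star v$, where $R_a^\star$ is the reflexive transitive closure of $R_a$.
\end{itemize}
\end{definition}

The condition on halting actions is the one expressed by axiom \ax{R} below. In~\cite{GL} the relations are written $R_\pi$, although their definitions involve $t$. We display both indices. Frames there also carry an ambient program $\Pi$, a timing function $\lambda$, and a \emph{markup} $\delta$ that assigns a flow to each state. None of these occurs in the satisfaction clauses, but the markup is tied to the relations by
\begin{equation}\label{eq:markup}
R_{(t,\pi)}=\{(s,v)\mid t\prec\delta(s)\text{ and }f(t,\pi)\prec\delta(v)\}.
\end{equation}
We do not impose this equation. Section~\ref{sec:necessity} explains why, and which part of it can be kept.

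\subsection{Axiomatic System}

\begin{definition}[Axiomatic systems]
The system $\Hs$ has the following axioms, where $m$ is of the form $a$ or $a^\star$.
\begin{itemize}[noitemsep,leftmargin=4em]
\item[\ax{PL}] All instances of propositional tautologies.
\item[\ax{K}] $[m](\varphi\to\psi)\to([m]\varphi\to[m]\psi)$.
\item[\ax{R}] $\langle a\rangle\varphi\leftrightarrow\varphi$, for halting $a$.
\item[\ax{It}] $\varphi\land[a][b^\star]\varphi\leftrightarrow[a^\star]\varphi$, for $a\step b$.
\item[\ax{Ind}] $\varphi\land[a^\star](\varphi\to[b]\varphi)\to[a^\star]\varphi$, for $a\step^\star b$.
\end{itemize}
Its rules are modus ponens \ax{MP} and \ax{Gen}, which infers $[m]\varphi$ from $\varphi$. The system $\Hp$ adds
\begin{itemize}[noitemsep,leftmargin=4em]
\item[\ax{Rec}] $[a^\star]\varphi\to[a][a^\star]\varphi$.
\end{itemize}
\end{definition}

The system $\Hs$ is that of~\cite[Definition~11]{GL}, with the nondeterministic number of firings in \ax{Ind} read as any $n\geq0$. We omit the duality axiom and the axiom $[m](\varphi\land\psi)\leftrightarrow[m]\varphi\land[m]\psi$, which follow from \ax{K} and \ax{Gen} as usual.\footnote{In~\cite{GL} the last $\psi$ is misprinted as $\varphi$. Taken literally, that axiom yields $[a]\bot$ and contradicts \ax{R}.} Axiom \ax{Rec} is the dual of $\langle a\rangle\langle a^\star\rangle\varphi\to\langle a^\star\rangle\varphi$, which the proof of~\cite[Lemma~11]{GL} obtains from its unlisted axiom.

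Only part of $\Hs$ will be needed. A \emph{calculus} is a set of formulae that is closed under \ax{MP} and \ax{Gen} and contains \ax{PL}, \ax{K}, \ax{R} and all instances of
\[
\ax{T}\ \ [a^\star]\varphi\to\varphi,
\qquad\qquad
\ax{Ind$_0$}\ \ \varphi\land[a^\star](\varphi\to[a]\varphi)\to[a^\star]\varphi .
\]
We write $\vdash\varphi$ for membership, and call $\varphi$ \emph{consistent} if $\nvdash\neg\varphi$. Both $\Hs$ and $\Hp$ are calculi, since \ax{T} follows from \ax{It} and \ax{Ind$_0$} is the case $b=a$ of \ax{Ind}. In every calculus, boxes are monotone and distribute over finite conjunctions. Moreover, \ax{Gen}, \ax{Ind$_0$} and monotonicity, applied in this order, give the rule
\[
\ax{Inv}\qquad\text{if }\vdash\iota\to[a]\iota\text{ and }\vdash\iota\to\psi,\text{ then }\vdash\iota\to[a^\star]\psi .
\]

\subsection{Completeness}

Fix a calculus and a finite set $\Sigma$ of formulae that is closed under subformulae.

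\begin{definition}[Atoms]
An \emph{atom} is a consistent conjunction $\bigwedge_{\sigma\in\Sigma}\pm\sigma$, where each $\pm\sigma$ is $\sigma$ or $\neg\sigma$. The letters $A$ and $B$ range over atoms. We say that $A$ \emph{proves} $\varphi$, written $A\vdash\varphi$, if $\vdash A\to\varphi$. A formula $\varphi$ is \emph{decided} if each atom proves $\varphi$ or proves $\neg\varphi$.
\end{definition}

The disjunction of all $2^{|\Sigma|}$ sign patterns is a tautology. Removing the refutable ones shows that the disjunction of all atoms is provable. Two distinct atoms contradict each other. The members of $\Sigma$ are decided, and so is every disjunction of atoms.

\begin{definition}[Proper canonical model]
The states of $\mathcal M_\Sigma$ are the atoms, $V(A,p)=\mathit{true}$ iff $A\vdash p$, and
\[
AR_aB\quad\text{iff}\quad A\land\langle a\rangle B\text{ is consistent, that is, iff }A\nvdash[a]\neg B .
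\]
\end{definition}

If $a$ is halting, then by \ax{R} we have $AR_aB$ iff $A\land B$ is consistent, iff $A=B$. Hence $\mathcal M_\Sigma$ is a relational model as soon as there is an atom. In the next lemma, neither $\varphi$ nor $[a]\varphi$ has to belong to $\Sigma$.

\begin{lemma}[One-Step Lemma]\label{lem:step}
If $\varphi$ is decided, then $A\vdash[a]\varphi$ iff every $R_a$-successor of $A$ proves $\varphi$.
\end{lemma}

\begin{proof}
We have $\vdash\varphi\leftrightarrow\bigwedge_{B\nvdash\varphi}\neg B$. The left-to-right implication holds because each such $B$ proves $\neg\varphi$. The converse holds because the disjunction of all atoms is provable and the remaining atoms prove $\varphi$. Since $[a]$ distributes over conjunctions, $A\vdash[a]\varphi$ iff $A\vdash[a]\neg B$ for every $B\nvdash\varphi$. This says that no such $B$ is an $R_a$-successor of $A$.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
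Suppose that the calculus contains \ax{Rec} for every $a$ such that $a^\star$ occurs in $\Sigma$. Then, for all $\varphi\in\Sigma$ and all atoms $A$, we have $A\Vdash\varphi$ in $\mathcal M_\Sigma$ iff $A\vdash\varphi$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$. The cases of propositions, $\top$ and conjunction are immediate. Negation follows because atoms are consistent and the members of $\Sigma$ are decided. The case $[a]\psi$ is Lemma~\ref{lem:step} applied to $\psi$, with the induction hypothesis. Let $\varphi=[a^\star]\psi$.

$(\Leftarrow)$ An atom that proves $\varphi$ proves $[a]\varphi$ by \ax{Rec}, so its $R_a$-successors prove $\varphi$ by Lemma~\ref{lem:step}. Thus, if $A\vdash\varphi$, every $B$ with $AR_a^\star B$ proves $\varphi$. Such a $B$ proves $\psi$ by \ax{T}, and satisfies $\psi$ by the induction hypothesis. Hence $A\Vdash\varphi$.

$(\Rightarrow)$ Let $\iota$ be the disjunction of the atoms that satisfy $\varphi$, and let $B$ be one of them. Then $B\Vdash\psi$, so $B\vdash\psi$ by the induction hypothesis. The $R_a$-successors of $B$ also satisfy $\varphi$ and are therefore disjuncts of $\iota$, so $B\vdash[a]\iota$ by Lemma~\ref{lem:step}. Thus $\vdash\iota\to\psi$ and $\vdash\iota\to[a]\iota$. By \ax{Inv}, $\vdash\iota\to\varphi$, so every atom that satisfies $\varphi$ proves it.
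\end{proof}

\begin{theorem}[Completeness]\label{thm:main}
Let $\gamma$ be consistent in $\Hp$ or, more generally, in a calculus that contains \ax{Rec} for every $a$ such that $a^\star$ occurs in $\gamma$. Let $\Sigma$ be the set of subformulae of $\gamma$. Then $\gamma$ holds at a state of the proper canonical model $\mathcal M_\Sigma$, which has at most $2^{|\Sigma|}$ states. In particular, every formula valid in all finite relational models is derivable in $\Hp$.
\end{theorem}

\begin{proof}
The disjunction of all atoms is provable and $\neg\gamma$ is not, so some atom $A$ does not prove $\neg\gamma$. Since $\gamma$ is decided, $A\vdash\gamma$, and Lemma~\ref{lem:truth} gives $A\Vdash\gamma$. For the last claim, take $\gamma$ to be the negation of an underivable formula.
\end{proof}

The same proof applies to any larger finite $\Sigma$ that is closed under subformulae and has no new iterated actions. It therefore also covers the model over the Fischer--Ladner closure used in~\cite{GL}.

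The axioms that define a calculus, as well as \ax{Rec}, are valid in all relational models, and the rules preserve validity. Hence the least calculus containing \ax{Rec} is exactly the logic of these models, and every complete system must derive each axiom that we have used. We make no soundness claim for the instances of \ax{It} and \ax{Ind} with $b\neq a$.

\subsection{Necessity of the Corrections}\label{sec:necessity}

For many circuits, no axiom has to be added. Call an action $a$ \emph{stabilizing} if $a\step^\star b\step b$ for some $b$. This includes every action with a run that reaches the empty flow.

\begin{proposition}\label{prop:stable}
The system $\Hs$ derives \ax{Rec} for every stabilizing action. Hence Theorem~\ref{thm:main} applies to $\Hs$ itself whenever all iterated actions in $\gamma$ are stabilizing.
\end{proposition}

\begin{proof}
If $b\step b$, then \ax{Rec} for $b$ follows from \ax{It}. It remains to pass from \ax{Rec} for $c$ to \ax{Rec} for $a$ when $a\step c$. Put $\theta=[c^\star]\varphi$. From $\vdash\theta\to[c]\theta$, \ax{Gen} and \ax{Ind} give $\vdash\theta\to[a^\star]\theta$, and so $\vdash\theta\to[a^\star]\varphi$ by \ax{T} and monotonicity. By \ax{It}, $\vdash[a^\star]\varphi\to[a]\theta$. Monotonicity now gives $\vdash[a^\star]\varphi\to[a][a^\star]\varphi$.
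\end{proof}

Half of equation~\eqref{eq:markup} can also be kept, in a trivial way. Let $\Pi$ consist of the channels occurring in $\Sigma$, let $\lambda$ be arbitrary, and let every $\delta(A)$ list all items over the ports mentioned in $\Sigma$. Then $\mathcal M_\Sigma$ satisfies the inclusion $\subseteq$ of~\eqref{eq:markup} for every action in $\Sigma$.

In general, however, \ax{Rec} cannot be omitted and equality cannot be required.

\begin{proposition}\label{prop:counter}
Let $a=(X1,\rho)$, where $\rho$ is the ring of Example~\ref{ex:ring}.
\begin{enumerate}[noitemsep,label=\textup{(\roman*)}]
\item The formula $[a^\star]p\land\langle a\rangle\langle a\rangle\neg p$ is consistent in $\Hs$, but has no model in which $a^\star$ is interpreted by $R_a^\star$.
\item Each formula $\theta_n=\langle a\rangle^n\top\land[a]^{n+1}\bot$ is consistent in $\Hp$. For large $n$, it has no model in which $R_a$ is given by~\eqref{eq:markup}. This remains true if the $t$ on the right of~\eqref{eq:markup} is existentially quantified or is taken to be $\delta(s)$.
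\end{enumerate}
\end{proposition}

\begin{proof}
Let $b=(Y1,\rho)$, so that $a\step b\step a$ and there are no other steps from $a$ or $b$. To prove consistency we use auxiliary Kripke structures in which each $[c^\star]$ is interpreted by a separate relation $Q_c$. All such structures validate \ax{PL} and \ax{K}, and the rules preserve validity in them. For $c\notin\{a,b\}$, let $Q_c$ be the identity, and let $R_c$ be the identity if $c$ is halting and empty otherwise. A halting action steps only to an action with empty flow, so \ax{R}, \ax{It}, \ax{Ind} and \ax{Rec} hold for all these $c$. It remains to interpret $a$ and $b$.

(i) Take three states with the following successor sets.
\[
\begin{array}{c|cccc}
s & R_a(s) & R_b(s) & Q_a(s) & Q_b(s)\\ \hline
0 & \{1\} & \{1,2\} & \{0,1\} & \{0,1,2\}\\
1 & \{0,2\} & \{0\} & \{0,1,2\} & \{0,1\}\\
2 & \emptyset & \emptyset & \{2\} & \{2\}
\end{array}
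\]
We have $Q_a(s)=\{s\}\cup\bigcup_{v\in R_a(s)}Q_b(v)$, and likewise with $a$ and $b$ exchanged. This gives \ax{It}. If $U$ is $Q_a(s)$ or $Q_b(s)$, every state of $U$ is reached from $s$ by an $R_a$-path inside $U$, and also by an $R_b$-path inside $U$. This gives all instances of \ax{Ind}. With $p$ true exactly at $0$ and $1$, the formula holds at $0$, so it is consistent. It is unsatisfiable under the intended interpretation because $R_a\circ R_a\subseteq R_a^\star$.

(ii) On $\{0,\dots,n\}$, let $R_a=R_b$ be the successor relation and let $Q_a=Q_b$ be $\leq$. This structure validates $\Hp$ and satisfies $\theta_n$ at $0$, so $\theta_n$ is consistent. Any model of $\theta_n$ has an $R_a$-path $s_0,\dots,s_n$ such that the longest $R_a$-path from $s_i$ has length exactly $n-i$. The $n+1$ sets $R_a(s_i)$ are therefore distinct. Under each reading of~\eqref{eq:markup}, however, $R_a(s)$ is a union of sets $\{v\mid u\prec\delta(v)\}$, where $u$ is an outcome of $\rho$. If $\rho$ has $k$ possible outcomes, there are at most $2^k$ such unions. So $\theta_n$ has no such model when $n\geq2^k$.
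\end{proof}

Since $\theta_n$ holds in its own canonical model by Theorem~\ref{thm:main}, part (ii) shows that the markup postulated in~\cite[Definition~15]{GL} need not exist. The structure in (ii) also satisfies $[X1,\rho]\bot\land\langle\epsilon,\rho\rangle\top$ at the state $n$. This formula is therefore consistent, so the relations must be indexed by the flow as well as by the program.

\section{Conclusions and Further Work}\label{sec:conclusions}

With the recursion axiom, \relo\ is complete for its proper canonical models, understood as relational models. The proof uses only subformulae and applies one lemma three times. Without that axiom the result still holds for formulae whose iterated actions stabilize, and it fails in general. For frames generated by a markup it fails with or without the axiom.

A natural next step is to axiomatize the frames generated by markups, which by Proposition~\ref{prop:counter} requires further axioms. Another is to study the semantics suggested by \ax{It}, in which the flow changes at each step of an iteration.

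\begin{thebibliography}{9}

\bibitem{Arbab} F.~Arbab (2004): \emph{Reo: a channel-based coordination model for component composition}. Mathematical Structures in Computer Science 14(3), pp.~329--366.

\bibitem{Bard} J.~Bard (2017): \emph{A Formal Completeness Proof for Test-free PDL}. Bachelor's thesis, Saarland University.

\bibitem{BRV} P.~Blackburn, M.~de~Rijke \& Y.~Venema (2001): \emph{Modal Logic}. Cambridge University Press.

\bibitem{GL} E.~Grilo \& B.~Lopes (2023): \emph{ReLo: a Dynamic Logic to Reason About Reo Circuits}. In: Proceedings of LSFA 2022, EPTCS. arXiv:2303.13255.

\bibitem{HM} J.~Y.~Halpern \& Y.~Moses (1992): \emph{A guide to completeness and complexity for modal logics of knowledge and belief}. Artificial Intelligence 54(3), pp.~319--379.

\bibitem{Kalmar} L.~Kalm\'ar (1935): \emph{\"Uber die Axiomatisierbarkeit des Aussagenkalk\"uls}. Acta Scientiarum Mathematicarum (Szeged) 7, pp.~222--243.

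\bibitem{KSZ} S.~Kikot, I.~Shapirovsky \& E.~Zolin (2020): \emph{Completeness of logics with the transitive closure modality and related logics}. arXiv:2011.02205.

\bibitem{KP} D.~Kozen \& R.~Parikh (1981): \emph{An elementary proof of the completeness of PDL}. Theoretical Computer Science 14, pp.~113--118.

\bibitem{Wen} X.~Wen (2020): \emph{Some Common Mistakes in the Teaching and Textbooks of Modal Logic}. arXiv:2005.10137.

\end{thebibliography}

\end{document}
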